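\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Bi}{\operatorname{Bi}}
\newcommand{\CV}{\mathrm{CV}}

\begin{document}

\title{Exact interval and spike-count statistics of the perfect
integrate-and-fire neuron in the limit of slow adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Interval correlations in adapting integrate-and-fire neurons are known
analytically for weak adaptation and for weak noise, and in both cases
they decay geometrically. We solve the perfect integrate-and-fire
neuron driven by white noise in a third limit, where the adaptation
time constant diverges at fixed firing rate and fixed current increment
per spike. The noise intensity and the increment are arbitrary. In this
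limit the adaptation state at spikes is exactly Gaussian, and the joint
density of any number of intervals is explicit. The correlations obey
three sum rules and are never geometric. At strong noise some of them
are positive, however small the increment. In every counting window,
the spike count is smaller in convex order than that of the nonadapting
neuron with the same rate. For sufficiently large but finite time
constants, we prove that the geometric law still fails and that the
count variance is still reduced in every window.
\end{abstract}

\maketitle

\section{Introduction}

In many neurons each spike activates an inhibitory current that
outlasts the next interspike interval (ISI). The accumulation of this
current produces spike-frequency adaptation \cite{benda}. It also
correlates the ISIs of a stationary spike train \cite{liu,avila}. These
correlations matter for a rate code, because their sum and the
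variability of a single ISI together fix the spike-count variance in
very long windows \cite{cox}. Signal detection, however, takes place in
finite windows \cite{ratnam,chacron2001}, and there the count depends
on the joint distribution of many ISIs.

The basic dynamical model for these effects is an integrate-and-fire
(IF) neuron with white noise and one spike-triggered current.
Urdapilleta \cite{U11} described it as a hidden Markov model, in the
sense of Ref.~\cite{vreeswijk}, and wrote an integral equation for the
stationary adaptation state. Working to first order in the adaptation
strength, he found that the serial correlation coefficients (SCCs) form
a geometric sequence (see also \cite{U16}). He also showed that
adaptation lowers the asymptotic count variance of the perfect IF
neuron at a given firing rate. The solution of the integral equation,
the correlations at strong adaptation, and the counts in finite windows
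were left open. A second approach, due to Schwalger, Lindner and
co-workers, allows any adaptation strength but requires weak noise
\cite{SFBL,SL13,shiau}. It also gives geometric SCCs. Outside these two
regimes, adaptation has been studied through hazard-function and
discrete-state models \cite{muller,farkhooi,SL10} and by numerical
solution of Fokker--Planck equations \cite{braun}. Exact SCCs are known
when the correlations come from a dichotomous input \cite{lindner} or
from a random threshold and reset \cite{chacron2004}. We know of no
closed-form solution for a diffusive IF neuron with an adaptation
current.

A related model appears in probability theory as Brownian motion with
inert drift \cite{knight,bass}. Banerjee, Burdzy and Duarte \cite{BBD}
considered a falling particle whose velocity changes in proportion to
its local time of contact with a Brownian particle. They found a
stationary law that is Gaussian in the velocity and exponential in the
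gap. When viscosity is added, no closed form is available \cite{BB}.
These processes are continuous, so they have no resets and no ISIs.
Formally, they describe an adapting neuron whose reset and adaptation
increment are both infinitesimal.

Here we show that an exact solution exists when the reset and the
increment have any finite size. We take the perfect IF neuron of
Ref.~\cite{U11} and let the adaptation time constant diverge, keeping
the firing rate, the noise intensity and the current increment fixed.
The limiting spike train is neither renewal nor nearly deterministic.
We solve its integral equation and obtain all joint ISI densities,
together with the stationary law of voltage and adaptation
(Theorem~\ref{th1}). The solution shows that the geometric law common
to both perturbative theories fails at every positive noise intensity
(Theorem~\ref{th2}). It also shows that, in this limit, adaptation
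reduces count variability in every window and for every convex measure
of variability (Theorem~\ref{th3}). Finally, we return to large finite
time constants. There we prove convergence to the exact solution, a
variance reduction in every window, and an asymptotic formula for the
count variance in long windows (Theorem~\ref{th4}).

\section{Theoretical framework}

\subsection{Basic model}

Between spikes, the membrane potential $V$ and the adaptation variable
$x>0$ obey
\begin{equation}\label{model}
 \frac{dV}{dt}=-\frac{V}{\tau_{\rm m}}+\mu-\frac{x}{\tau_{\rm a}}+\xi(t),
 \qquad \frac{dx}{dt}=-\frac{x}{\tau_{\rm a}},
\end{equation}
where $\mu>0$ and $\xi$ is Gaussian white noise with
$\av{\xi(t)\xi(t')}=2D\delta(t-t')$. When $V$ reaches the threshold
$L>0$, it is reset to $0$ and $x$ increases by $\alpha>0$. The perfect
IF neuron has $\tau_{\rm m}=\infty$.

We measure voltage in units of $L$ and time in units of
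$T_0=(L+\alpha)/\mu$, and replace $x$ by the excess drive
$a=(T_0/L)(\mu-x/\tau_{\rm a})-1$. Then
\begin{equation}\label{scaled}
 dV=(1+a-\gamma V)\,dt+\sqrt{2\nu}\,dW-dN,\qquad
 da=(\kappa-\delta a)\,dt-\kappa\,dN .
\end{equation}
Here $W$ is a standard Wiener process, $N$ counts the spikes, the
threshold is $1$, and
\begin{equation}\label{param}
 \kappa=\frac{\alpha T_0}{L\tau_{\rm a}},\qquad
 \nu=\frac{DT_0}{L^2},\qquad
 \delta=\frac{T_0}{\tau_{\rm a}},\qquad
 \gamma=\frac{T_0}{\tau_{\rm m}} .
\end{equation}
The condition $x>0$ becomes $\delta a<\kappa$.

The perfect IF neuron ($\gamma=0$) thus has three parameters.
Reference~\cite{U11} expands around $\kappa=0$, and
Refs.~\cite{SFBL,SL13} expand around $\nu=0$. We solve the case
$\delta=\gamma=0$, which we call the \emph{slow limit}. It is reached
by letting $\tau_{\rm a}\to\infty$ with $\alpha/\tau_{\rm a}$, $D$, $L$
and $T_0$ fixed. The input $\mu$ grows so as to balance the mean
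adaptation current, and the ratio $L/(L+\alpha)$ of adapted to
unadapted rates tends to zero. Throughout, $\kappa>0$ and $\nu>0$ are
fixed and arbitrary, and constants may depend on them.

We place a spike at $t_0=0$. The later spike times are $t_n$, the ISIs
are $\tau_n=t_n-t_{n-1}$, and $a_n$ is the drive just after the $n$th
spike. The initial state $a_0$ is independent of $W$. The sequence
$a_n$ is a Markov chain, whose kernel we call $K$. The integral
equation of Ref.~\cite{U11} is $\pi K=\pi$. For $\gamma=0$,
integration of Eq.~(\ref{scaled}) gives the balance relation
\begin{equation}\label{balance}
 n=t_n+\int_0^{t_n}a\,dt+\sqrt{2\nu}\,W(t_n).
\end{equation}

\subsection{Statistics of the adaptation state}

Let $\delta=\gamma=0$, and define
\begin{equation}\label{zm}
 z_n=\frac{a_n}{\kappa}+\frac12,\qquad m_n=\frac{z_{n-1}+z_n}{2},
 \qquad\text{so that}\qquad \tau_n=1+z_n-z_{n-1}.
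\end{equation}
During an ISI that starts in state $z$, the voltage has the
deterministic drift $v(t)=1+\kappa(z-\frac12+t)$. We compare it with
the driftless process $V=\sqrt{2\nu}W$. At the time $\tau$ of first
passage through $1$, the Girsanov factor is
$\exp[(2\nu)^{-1}\int v\,dV-(4\nu)^{-1}\int v^2dt]$. Integration by
parts gives
\[
 \int_0^\tau v\,dV=v(0)+\kappa\int_0^\tau(1-V)\,dt .
\]
The path-dependent term does not involve $z$. The conditional ISI
density is therefore
\begin{equation}\label{gir}
 \phi(\tau|z)=\chi(\tau)\exp\left[\frac{v(0)}{2\nu}
 -\frac1{4\nu}\int_0^\tau v^2dt\right],
\end{equation}
where
\begin{equation}\label{chi}
 \chi(\tau)=\frac{e^{-1/(4\nu\tau)}}{\sqrt{4\pi\nu\tau^3}}
 \av{\exp\left[\frac{\kappa}{2\nu}\int_0^\tau(1-V)\,dt\right]
 \;\middle|\;\tau}_{\!0}>0 .
\end{equation}
The average is over driftless paths with first-passage time $\tau$.

Martin-L\"of \cite{ML} computed the first-passage density of Brownian
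motion with this parabolic drift. After rescaling, his result is
\begin{equation}\label{airy}
 \chi(\tau)=\frac{\beta}{\pi}\int_{-\infty}^{\infty}e^{\beta\omega\tau}\,
 \frac{\Ai(\omega-\ell)\Bi(\omega)-\Bi(\omega-\ell)\Ai(\omega)}
 {\Ai(\omega)^2+\Bi(\omega)^2}\,d\omega ,
\end{equation}
with $\beta=(\kappa^2/4\nu)^{1/3}$ and $\ell=(\kappa/2\nu^2)^{1/3}$.
This formula makes our densities explicit. The proofs use only
Eq.~(\ref{chi}).

Write $z'=z+\tau-1$ and $m=(z+z')/2$. Then
$v(t)=1+\kappa m+\kappa(t-\tau/2)$, so
$\int_0^\tau v^2dt=\tau(1+\kappa m)^2+\kappa^2\tau^3/12$. Since
$2m(\tau-1)=z'^2-z^2$, Eq.~(\ref{gir}) becomes
\begin{align}
 \phi(\tau|z)&=\psi(\tau)\exp\left[-\frac{\kappa}{4\nu}
 \left(z'^2-z^2+\kappa\tau m^2\right)\right],\label{phi}\\
 \psi(\tau)&=\chi(\tau)\exp\left[
 \frac{2-(1+\kappa)\tau-\kappa^2\tau^3/12}{4\nu}\right].\label{psi}
\end{align}

Now let $z_0$ be a centered Gaussian variable of variance $\nu/\kappa$.
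Multiplying its density by $n$ factors (\ref{phi}), we find that
$(z_0,\dots,z_n)$ has the density
\begin{equation}\label{joint}
 \sqrt{\frac{\kappa}{2\pi\nu}}\,
 \exp\left[-\frac{\kappa}{4\nu}\Big(z_0^2+z_n^2
 +\kappa\sum_{i=1}^n\tau_im_i^2\Big)\right]\prod_{i=1}^n\psi(\tau_i)
\end{equation}
on the set where all $\tau_i>0$. Consider the reflection
\begin{equation}\label{refl}
 (z_0,\dots,z_n)\longmapsto(-z_n,\dots,-z_0).
\end{equation}
It sends $\tau_i$ to $\tau_{n+1-i}$ and $m_i$ to $-m_{n+1-i}$, so it
preserves the density (\ref{joint}). In particular, $z_1$ has the law
of $-z_0$, which is the law of $z_0$. Hence \emph{the Gaussian law
solves the integral equation exactly}. Under it, $a_n$ has mean
$-\kappa/2$ and variance $\kappa\nu$.

\subsection{Uniqueness and approach to the slow limit}

We next show that this solution is unique and is the limit of the
stationary states of Eq.~(\ref{model}).

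\begin{lemma}\label{erg}
There are $\delta_*>0$, $C<\infty$ and $r<1$ such that, for
$0\le\delta,\gamma\le\delta_*$, the chain has a unique stationary law
$\pi$, and
\begin{equation}\label{mix}
 \int e^{|y|}\,\big|K^k(a,\cdot)-\pi\big|(dy)\le Cr^ke^{|a|}.
\end{equation}
For all $c,p>0$, the stationary averages $\av{e^{c|a_0|}}$ and
$\av{\tau_1^p}$ are bounded uniformly in $\delta$ and $\gamma$. As
$(\delta,\gamma)\to(0,0)$, the stationary law of
$(a_0,\tau_1,\dots,\tau_n)$ converges in total variation to that of the
slow limit.
\end{lemma}

\noindent\emph{Proof.} Assume $\delta\le\kappa/2$ and $\gamma\le1/2$.
Let $A(t)$ be the increasing solution of $A'=\kappa-\delta A$ with
$A(0)=a$. If $a_0=a$ and $\tau=\tau_1$, then $a_1=A(\tau)-\kappa$.

\emph{Tails.} For $t<\tau$ we have
$1>V(t)\ge(1-\gamma)t+\int_0^tA+\sqrt{2\nu}W(t)$. The exponential
Chebyshev inequality with $\lambda=(1-\gamma)/\nu$ gives
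$\Pr(\tau>t)\le\exp(\lambda-\lambda\int_0^tA)$. Since $A'\ge\kappa/2$
while $A\le1$, we have $A\ge1$ after time $2(1+|a|)/\kappa$. Hence
\begin{equation}\label{tail1}
 \Pr(\tau>t)\le\exp\left\{\lambda\left[1+2(1+|a|)^2/\kappa-t\right]\right\}.
\end{equation}
Moreover $(A^2/2)'\le\kappa A$, so
$\int_0^tA\ge[A(t)^2-a^2]/2\kappa$. The overshoot
$Y=(A(\tau)-|a|)_+$ therefore satisfies
\begin{equation}\label{tail2}
 \Pr(Y>y)\le\exp\left[\lambda-\lambda y(2|a|+y)/2\kappa\right],
 \qquad y>0 .
\end{equation}
Thus $\av{e^{cY}}$ is bounded and tends to $1$ as $|a|\to\infty$,
uniformly in $\delta$ and $\gamma$.

\emph{Drift inequality.} We always have $|a_1|\le|a|+\kappa+Y$. The
stronger bound $|a_1|\le|a|-\kappa+Y$ holds if $a\ge\kappa$. It also
holds if $a\le-2\kappa$, except on the event $B=\{A(\tau)<a+2\kappa\}$.
On $B$ we have $Y=0$ and $\tau\le2$. If $s$ is the last zero of $V$
before $\tau$, then on $B$
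\[
 \sqrt{2\nu}\,[W(\tau)-W(s)]\ge1+(|a|-2\kappa-1)(\tau-s).
\]
By continuity of Brownian paths, the probability that such an increment
occurs within $[0,2]$ tends to zero as $|a|\to\infty$. Consequently
$\limsup_{|a|\to\infty}\av{e^{c(|a_1|-|a|)}}\le e^{-c\kappa}$, and
\begin{equation}\label{drift}
 \int K(a,dy)\,e^{c|y|}\le e^{-c\kappa/2}e^{c|a|}+C_c
\end{equation}
for every $c>0$, uniformly in $\delta$ and $\gamma$.

\emph{Continuity.} Let $(\delta,\gamma,a)\to(0,0,\hat a)$. On a bounded
time interval, the drift of the voltage without reset differs from its
limit by $o(1)(1+|V|)$. By Girsanov's theorem the relative entropy of
the path laws tends to zero. Pinsker's inequality and
Eq.~(\ref{tail1}) then show that the law of $\tau$ converges in total
variation. The limit has a density, and $A$ converges in $C^1$ on
bounded intervals to an affine map of slope $\kappa$. Hence the law of
$a_1$ also converges in total variation.

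By Eq.~(\ref{gir}), the limiting law of $a_1$ has a positive density on
$(\hat a-\kappa,\infty)$, so any two such laws overlap. By compactness,
for each $M$ the laws $K(a,\cdot)$ with $|a|\le M$ overlap pairwise by
a fixed positive amount, once $\delta$ and $\gamma$ are small.

\emph{Conclusion.} We use Harris' theorem in the following form
\cite{HM}. Suppose that $H\ge1$ and $KH\le r_0H+C_0$ with $r_0<1$.
Suppose also that the laws $K(a,\cdot)$ overlap pairwise by at least
$\epsilon>0$ on $\{H\le R\}$, for some $R>2C_0/(1-r_0)$. Then the
stationary law exists and is unique, and convergence in the
$H$-weighted variation norm is geometric, with constants depending only
on $r_0$, $C_0$, $R$ and $\epsilon$.

Taking $H=e^{|a|}$ gives Eq.~(\ref{mix}). The moment bounds follow from
Eqs.~(\ref{drift}) and (\ref{tail1}). For fixed $k$, the law
$K^k(0,\cdot)$ converges in total variation as
$(\delta,\gamma)\to(0,0)$. Since Eq.~(\ref{mix}) is uniform, $\pi$
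converges too. Applying the continuity step to each successive ISI gives
the last assertion. \hfill$\square$

\section{Results}

From now on the chain is stationary. Statements about an arbitrary
time, or about a counting window, refer to the associated
time-stationary spike train.

\subsection{Exact stationary solution}

Let $\delta=\gamma=0$. Equation~(\ref{zm}) gives $\av{\tau_n}=1$. Put
\[
 \eta_i=t_i-i,\qquad b_i=(\eta_{i-1}+\eta_i)/2 .
\]
These quantities depend only on the ISIs, and $z_n=z_0+\eta_n$,
$m_i=z_0+b_i$. At fixed ISIs, Eq.~(\ref{joint}) is therefore Gaussian
in $z_0$. Integrating out this hidden variable gives
\begin{equation}\label{pn}
 p_n(\tau_1,\dots,\tau_n)=
 \frac{e^{-\kappa Q/4\nu}}{\sqrt{1+\kappa t_n/2}}\prod_{i=1}^n\psi(\tau_i),
 \qquad
 Q=\eta_n^2+\kappa\sum_{i=1}^n\tau_ib_i^2
 -\frac{\big(\eta_n+\kappa\sum_{i=1}^n\tau_ib_i\big)^2}{2+\kappa t_n}.
\end{equation}
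For a single ISI, $Q=(\tau-1)^2/2$.

We can also find the law of $(V,a)$ at an arbitrary time. Since
$\av{\tau_1}=1$, it is the mean occupation measure of one ISI. For
$\lambda>0$, define its Laplace transform in the voltage by
\[
 M(dy)=\av{\int_0^{\tau_1}e^{-\lambda(1-V)}\,
 \mathbf 1\{a(t)\in dy\}\,dt}.
\]
Let $w=1+\nu\lambda$, and let $g$ be the centered Gaussian density of
variance $\kappa\nu$. We apply It\^o's formula over one ISI to
$e^{-\lambda(1-V)}h(a)$, with $h$ smooth and compactly supported. The
drive has density $g(y+\kappa/2)$ at the start of the ISI and
$g(y-\kappa/2)$ at its end. Hence, in the sense of distributions,
\begin{equation}\label{ode}
 \kappa M'-\lambda(w+y)M=e^{-\lambda}g(y+\kappa/2)-g(y-\kappa/2).
\end{equation}
The nonzero homogeneous solutions are not integrable, so only one
finite measure solves this equation.

For $0\le u\le1$, set
\[
 g_u(y)=g(y+\kappa/2-\kappa u),\qquad
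 B_u=\frac1w\exp\left[-\lambda(1-u)-\frac{\lambda\kappa u(1-u)}{2w}\right].
\]
We have $yg_u=\kappa(u-\frac12)g_u-\kappa\nu g_u'$ and
$\partial_ug_u=-\kappa g_u'$. Also
$w\,\partial_uB_u=\lambda[w+\kappa(u-\frac12)]B_u$. Together these give
\[
 B_u\left[\kappa g_u'-\lambda(w+y)g_u\right]=-w\,\partial_u(B_ug_u).
\]
Integrating over $u$ shows that $M=\int_0^1B_ug_u\,du$ solves
Eq.~(\ref{ode}). Finally, let $Z$ be a standard complex Gaussian
variable, with $\av{|Z|^2}=1$. Then $B_u$ is the Laplace transform of
$1-u+|\sqrt{\kappa u(1-u)/2}+\sqrt\nu Z|^2$. We have proved the
following.

\begin{theorem}\label{th1}
Let $\delta=\gamma=0$ and $\kappa,\nu>0$. The neuron has a unique
stationary state, with these properties.

(a) The spike times are $t_n=n+z_n-z_0$. Each $z_n$ is a centered
Gaussian variable of variance $\nu/\kappa$, and the law of
$(z_0,\dots,z_n)$ is invariant under the reflection (\ref{refl}).

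(b) Any $n$ consecutive ISIs have the joint density (\ref{pn}), with
$\psi$ given by Eqs.~(\ref{airy}) and (\ref{psi}).

(c) At an arbitrary time, $(V,a)$ has the law of
\begin{equation}\label{Va}
 \left(U-\Big|\sqrt{\kappa U(1-U)/2}+\sqrt{\nu}\,Z\Big|^2,\;\;
 \kappa\big(U-\tfrac12\big)+\sqrt{\kappa\nu}\,Z'\right).
\end{equation}
Here $U$ is uniform on $[0,1]$, $Z$ is standard complex Gaussian, $Z'$
is standard real Gaussian, and the three are independent.
\end{theorem}

At $\nu=0$, Eq.~(\ref{Va}) is the deterministic limit cycle with phase
$U$. If $\kappa\to0$ with $\kappa\nu$ fixed, $-V/\nu$ and $a$ become
independent exponential and Gaussian variables. This is the product
form of Ref.~\cite{BBD}.

\subsection{Loss of the geometric structure}

We remain in the slow limit. The SCC $\rho_k$ is the correlation
coefficient of $\tau_1$ and $\tau_{1+k}$, and the squared coefficient
of variation is $\CV^2=\Var\tau_1$. Both are integrals of the densities
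(\ref{pn}). We call the SCCs \emph{geometric} if
$\rho_k=\rho_1q^{k-1}$ for some $q$ and all $k\ge1$. At
$\delta=\gamma=0$, the weak-noise theory \cite{SL13} gives
\begin{equation}\label{weak}
 \rho_k\simeq-\frac{1-q}{2}\,q^{k-1},\qquad
 q=\frac{2-\kappa}{2+\kappa},\qquad \CV^2\simeq\frac{4\nu}{2+\kappa}.
\end{equation}
In particular, it predicts that all SCCs are negative when $\kappa<2$.

For $n=1$ we have $z_0^2+z_1^2=2m_1^2+(\tau_1-1)^2/2$. By
Eq.~(\ref{joint}), the conditional law of $m_1$ given $\tau_1$ is then
a centered Gaussian of variance $2\nu/[\kappa(2+\kappa\tau_1)]$. Since
$z_0=m_1-(\tau_1-1)/2$, we get $\nu/\kappa=\av{m_1^2}+\CV^2/4$. That
is,
\begin{equation}\label{cv}
 \CV^2=4\nu\av{\frac{\tau_1}{2+\kappa\tau_1}}<\frac{4\nu}{2+\kappa}.
\end{equation}
The inequality is Jensen's, and it is strict because $\tau_1$ has a
density.

Next let $c_k=\av{z_0z_k}$, which decays exponentially by
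Lemma~\ref{erg}. Equation~(\ref{zm}) gives $\CV^2=2(c_0-c_1)$ and
$\CV^2\rho_k=2c_k-c_{k-1}-c_{k+1}$. Summing over $k\ge1$ with weights
$1$, $k$ and $k^2$ gives, respectively,
\[
 c_1-c_0,\qquad -c_0,\qquad -c_0-2\sum_{k\ge1}c_k .
\]
We know that $c_0=\nu/\kappa$. To evaluate the last expression, note
that
\begin{equation}\label{inta}
 \int_0^{t_n}a\,dt=\kappa\sum_{i=1}^n\tau_im_i
 =\kappa\sum_{i=1}^nm_i+\frac\kappa2(z_n^2-z_0^2).
\end{equation}
By Eq.~(\ref{balance}), $\kappa\sum_{i=1}^nz_i+\sqrt{2\nu}W(t_n)$ is
therefore bounded in mean square. Wald's identity gives
$\av{W(t_n)^2}=n$. Hence
\[
 c_0+2\sum_{k\ge1}c_k=\lim_{n\to\infty}\frac1n\Var\sum_{i=1}^nz_i
 =\frac{2\nu}{\kappa^2},
\]
and we obtain three sum rules:
\begin{equation}\label{sums}
 \sum_{k\ge1}\rho_k=-\frac12,\qquad
 \sum_{k\ge1}k\rho_k=-\frac{\nu}{\kappa\,\CV^2},\qquad
 \sum_{k\ge1}k^2\rho_k=-\frac{2\nu}{\kappa^2\,\CV^2}.
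\end{equation}

Suppose the SCCs were geometric. The first rule would give $|q|<1$ and
$\rho_1=-(1-q)/2$. The ratio of the third rule to the second would give
$(1+q)/(1-q)=2/\kappa$. The second would then give
$\CV^2=4\nu/(2+\kappa)$, which contradicts Eq.~(\ref{cv}).

Suppose instead that $\rho_k\le0$ for all $k\ge1$. The Cauchy--Schwarz
inequality $(\sum k|\rho_k|)^2\le\sum|\rho_k|\sum k^2|\rho_k|$ then
gives $\CV^2\ge\nu$. Equation~(\ref{cv}) excludes this for
$\kappa\ge2$. For any $\kappa$, the inequalities of H\"older and
Minkowski give
\[
 \CV^2\le\av{\tau_1}^{2/3}\av{\tau_1^4}^{1/3}
 \le\big(1+3\sqrt{\nu/\kappa}\big)^{4/3},
\]
which is smaller than $\nu$ for large $\nu$. This proves our second
result.

\begin{theorem}\label{th2}
Let $\delta=\gamma=0$ and $\kappa,\nu>0$. Then Eqs.~(\ref{cv}) and
(\ref{sums}) hold, and the SCCs are not geometric. If $\CV^2<\nu$, then
$\rho_k>0$ for some $k\ge1$. This condition holds for every $\nu$ when
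$\kappa\ge2$, and for all sufficiently large $\nu$ when $0<\kappa<2$.
\end{theorem}

White noise and a single inhibitory current can thus produce positive
correlations in the range where Eq.~(\ref{weak}) predicts none. The
nonadapting neuron with the same rate has $\CV^2=2\nu$. So positive
correlations must appear once adaptation lowers $\CV^2$ by more than
half.

\subsection{Spike-count variability in finite windows}

Let $N_\theta$ be the spike count in a window of length $\theta$. As in
Ref.~\cite{U11}, we compare it with the count $N^0_\theta$ of the
nonadapting perfect IF neuron with the same threshold, reset, noise and
firing rate. This neuron has $a\equiv0$. Its $n$th spike occurs at
$S_n$, where $S_y$ is the time at which
\[
 X(t)=t+\sqrt{2\nu}\,W(t)
\]
first reaches $y$.

For $n\ge1$, $(N_\theta-n)_+$ is the number of spikes in the window
whose $n$th successor is also in the window. For a stationary train of
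unit rate, Campbell's formula therefore gives
\begin{equation}\label{palm}
 \av{(N_\theta-n)_+}=\int_0^\theta\Pr(t_n\le s)\,ds=\av{(\theta-t_n)_+}.
\end{equation}
Since $N^2=N+2\sum_{n\ge1}(N-n)_+$, it follows that
\begin{equation}\label{var}
 \Var N_\theta=\theta-\theta^2+2\sum_{n\ge1}\av{(\theta-t_n)_+}.
\end{equation}

In the slow limit, Eqs.~(\ref{balance}) and (\ref{inta}) give
$X(t_n)-n=-\kappa\sum_{i=1}^n\tau_im_i$. The reflection (\ref{refl})
changes the sign of this sum and leaves $t_n$ unchanged. Hence
\begin{equation}\label{unbiased}
 \av{X(t_n)\mid t_n}=n .
\end{equation}
The next lemma shows that, among stopping times with this property, the
first-passage time is the most variable. Its proof uses a dual function
of the kind employed for optimal Skorokhod embeddings \cite{CW}.

\begin{lemma}\label{stop}
Let $T$ be a stopping time with $\av{T}<\infty$ and
$\av{X(T)\mid T}=n>0$. Then $\av{(\theta-T)_+}\le\av{(\theta-S_n)_+}$
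for every $\theta>0$. The inequality is strict if
$\Pr[T<\theta,\,X(T)<n]>0$.
\end{lemma}

\noindent\emph{Proof.} The process $y\mapsto S_y$ is a pure-jump
subordinator. Its generator is
\[
 \mathcal Gf(t)=\int_0^\infty[f(t+s)-f(t)]\,\Pi(ds),\qquad
 \Pi(ds)=\frac{e^{-s/4\nu}}{\sqrt{4\pi\nu s^3}}\,ds .
\]
Let $f$ be smooth and convex, and let it vanish for large $t$.
Convexity gives $\mathcal Gf'\ge0$. It also gives $\mathcal G^2f\ge0$,
because $\mathcal G^2f$ is an integral of
$f(t+s+s')-f(t+s)-f(t+s')+f(t)$. For $t\ge0$, define
\[
 F(t,x)=\begin{cases}\av{f(t+S_{n-x})},&x\le n,\\
 f(t)-(x-n)\,\mathcal Gf(t),&x\ge n.\end{cases}
\]
For $x<n$ we have $F_x=-\av{\mathcal Gf(t+S_{n-x})}$ and
$F_{xx}=\av{\mathcal G^2f(t+S_{n-x})}\ge0$. The backward equation
$F_t+F_x+\nu F_{xx}=0$ holds there. Letting $x\uparrow n$ gives
$f'-\mathcal Gf=-\nu\mathcal G^2f\le0$. For $x>n$ it follows that
\[
 F_t+F_x+\nu F_{xx}=f'-\mathcal Gf-(x-n)\,\mathcal Gf'\le0 .
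\]
The function $F$ is $C^1$ and convex in $x$. Its derivatives $F_x$ and
$F_{xx}$ are bounded, and $F_{xx}$ is continuous off the line $x=n$. So
It\^o's formula applies. Since $\av{T}<\infty$, it yields
$\av{F(T,X(T))}\le F(0,0)=\av{f(S_n)}$.

Now write $F(t,x)=f(t)+(n-x)\mathcal Gf(t)+\Gamma(t,(n-x)_+)$, where
\[
 \Gamma(t,y)=\av{f(t+S_y)}-f(t)-y\,\mathcal Gf(t)\ge0 .
\]
By hypothesis, $[n-X(T)]\,\mathcal Gf(T)$ has mean zero. Thus
\begin{equation}\label{gap}
 \av{f(S_n)}-\av{f(T)}\ge\av{\Gamma\big(T,(n-X(T))_+\big)}\ge0 .
\end{equation}
Mollifications of $(\theta-t)_+$ converge uniformly and have Lipschitz
constant $1$. By dominated convergence and Fatou's lemma,
Eq.~(\ref{gap}) therefore also holds for $f(t)=(\theta-t)_+$. For this
$f$ and $t<\theta$,
\[
 \Gamma(t,y)=\av{\sum_j\min(\Delta_j,\theta-t)
 -\min\Big(\sum_j\Delta_j,\theta-t\Big)},
\]
where the $\Delta_j$ are the jumps of $S$ on $[0,y]$. This is positive
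for $y>0$, since with positive probability two jumps exceed $\theta-t$.
\hfill$\square$

\medskip
Equations~(\ref{palm}) and (\ref{unbiased}) and Lemma~\ref{stop} give
$\av{(N_\theta-n)_+}\le\av{(N^0_\theta-n)_+}$ for all $n\ge1$. For
$n=1$ the inequality is strict. Indeed, $\tau_1$ has a positive density
and, given $\tau_1$, the variable $X(t_1)-1=-\kappa\tau_1m_1$ is a
nondegenerate centered Gaussian. A convex function on the nonnegative
integers is an affine function plus a nonnegative combination of the
functions $(N-n)_+$. Both counts have mean $\theta$, so we obtain the
following.

\begin{theorem}\label{th3}
Let $\delta=\gamma=0$ and $\kappa,\nu>0$. For every window length
$\theta>0$ and every convex function $\Phi$,
\[
 \av{\Phi(N_\theta)}\le\av{\Phi(N^0_\theta)} .
\]
Moreover, $\Var N_\theta<\Var N^0_\theta$.
\end{theorem}

\subsection{Finite adaptation time constant}

We now return to exponentially decaying adaptation. For $\gamma=0$,
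integrating the equation for $a$ and using Eq.~(\ref{balance}) gives
\begin{equation}\label{eta}
 \eta_n=t_n-n=\frac{a_n-a_0-\delta\sqrt{2\nu}\,W(t_n)}{\kappa+\delta}.
\end{equation}
Taking means shows that the firing rate is still $1$. The timing error
consists of a stationary part and a slow diffusion, and the exact
solution determines the first. Define
\begin{equation}\label{sigma}
 \sigma^2=\frac{2\nu}{\kappa}+\frac{2\nu\delta^2\theta}{(\kappa+\delta)^2},
 \qquad
 \mathcal V=\sigma^2+\frac16-\sum_{k\ge1}
 \frac{\cos(2\pi k\theta)}{\pi^2k^2}\,e^{-2\pi^2k^2\sigma^2}.
\end{equation}

\begin{theorem}\label{th4}
Fix $\kappa,\nu>0$.

(a) As $(\delta,\gamma)\to(0,0)$, the law of $n$ consecutive ISIs
converges in total variation to the law (\ref{pn}), and every SCC
converges. For all sufficiently small $\delta$ and $\gamma$, the SCCs
are not geometric, and one of them is positive if the slow limit has
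$\CV^2<\nu$.

(b) Let $\gamma=0$. If $\theta\to\infty$ and $\delta\to0$ at any
relative speed, with $\delta=0$ allowed, then
$\Var N_\theta/\mathcal V\to1$.

(c) Let $\gamma=0$. There is $\delta_0=\delta_0(\kappa,\nu)>0$ such
that $\Var N_\theta<\Var N^0_\theta$ for all $0\le\delta\le\delta_0$
and all $\theta>0$.
\end{theorem}

\noindent\emph{Proof.} (a) Lemma~\ref{erg} gives convergence of the
laws and of all moments. A pointwise limit of geometric sequences
bounded by $1$ is geometric, since their ratios can be chosen in
$[-1,1]$. The remaining assertions follow from Theorem~\ref{th2}.

(b) For a centered variable $\zeta$, let
$J(\zeta,y)=\av{(y-\zeta)_+}-y_+$. Then
$0\le J(\zeta,y)\le\av{(|\zeta|-|y|)_+}\le\av{\zeta^6}/|y|^5$. Writing
$\{\theta\}$ for the fractional part, Eq.~(\ref{var}) becomes
\begin{equation}\label{varJ}
 \Var N_\theta=\{\theta\}(1-\{\theta\})+2\sum_{n\ge1}J(\eta_n,\theta-n).
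\end{equation}
We compare this with the same expression for a centered Gaussian
variable $\zeta$ of variance $\sigma^2$. The function
$y^2+\{y\}(1-\{y\})$ is piecewise linear, and its slope increases by
$2$ at each integer. Hence
\begin{equation}\label{varG}
 \{\theta\}(1-\{\theta\})+2\sum_{n\in\mathbb Z}J(\zeta,\theta-n)
 =\sigma^2+\av{\{\theta-\zeta\}(1-\{\theta-\zeta\})}=\mathcal V .
\end{equation}
The last step uses the Fourier series of $\{y\}(1-\{y\})$. In
particular $\mathcal V\ge\sigma^2\ge2\nu/\kappa$. It remains to show
that the two sums differ by $o(\sigma^2)$.

The Burkholder--Davis--Gundy inequality and Lemma~\ref{erg} give
$\av{W(t_n)^6}\le C\av{t_n^3}\le C'n^3$. By Eq.~(\ref{eta}),
\begin{equation}\label{six}
 \av{\eta_n^6}\le C(1+\delta^2n)^3
 \le C'\left(\sigma^6+\delta^6|n-\theta|^3\right).
\end{equation}
For large fixed $R$, the terms with $|n-\theta|>R\sigma$ therefore
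contribute at most $C(\sigma^2R^{-4}+\delta^6)$ to either sum.

For the other terms $n/\theta\to1$, because $\sigma=o(\theta)$. We
claim that $a_0$, $W(t_n)/\sqrt n$ and $a_n$ converge jointly to
independent Gaussian variables. First,
$\av{[W(t_n)-W(n)]^2}=\av{|\eta_n|}=o(n)$, and $W(n)$ is independent of
$a_0$. This settles the first two variables. Next let
$k=\lfloor\sqrt n\rfloor$. Replacing $W(t_n)$ by $W(t_{n-k})$ makes a
mean-square error $k=o(n)$. Given the history up to $t_{n-k}$, the law
of $a_n$ is within $Cr^ke^{|a_{n-k}|}$ of $\pi$ in total variation.
Finally, $\pi$ tends to the Gaussian law of Theorem~\ref{th1}. This
proves the claim.

By Eq.~(\ref{eta}), $\eta_n/\sigma$ tends in law to a standard Gaussian
along any such sequence of $n$. Its sixth moments are bounded, so
$\sup_y|J(\eta_n,y)-J(\zeta,y)|=o(\sigma)$ uniformly over these $n$.
There are $O(R\sigma)$ of them. Letting $R\to\infty$ proves (b).

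(c) Otherwise the inequality fails along a sequence with $\delta\to0$
and $\theta\to\theta_*\in[0,\infty]$.

If $0<\theta_*<\infty$, Eq.~(\ref{varJ}) converges term by term, and
Eq.~(\ref{six}) bounds its terms by $C/n^2$ for large $n$. The limit
contradicts the strict inequality in Theorem~\ref{th3}.

If $\theta_*=\infty$, part (b) gives $\Var N_\theta=o(\theta)$. This is
again a contradiction, because the renewal train has
$\Var N^0_\theta\sim2\nu\theta$.

It remains to treat $\theta_*=0$. Let $s\le1$ and
$p(s)=\Pr(S_1\le s)$. On $[0,s]$ the drive is at most
$\bar a=a_0+s(\kappa+\delta|a_0|)$. Hence $t_n\le s$ implies
$\bar S_n\le s$, where $\bar S_n$ is the time at which
$(1+\bar a)t+\sqrt{2\nu}W(t)$ first reaches $n$. Given $a_0$, the ratio
of the densities of $\bar S_1$ and $S_1$ at time $t$ is
$\exp[\bar a/2\nu-(2\bar a+\bar a^2)t/4\nu]$. Therefore
\[
 \bar p:=\Pr(\bar S_1\le s\mid a_0)\le e^{\bar a/2\nu+s/4\nu}p(s).
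\]
The strong Markov property gives
\[
 \sum_{n\ge2}\Pr(\bar S_n\le s\mid a_0)
 \le\bar p^{\,2}\sum_{k\ge0}\Pr(\bar S_k\le s\mid a_0)
 \le C\bar p^{\,2}(1+|a_0|).
\]
The last step holds because the sum over $k\ge1$ is at most the mean of
the maximum of the process on $[0,1]$. We now average over $a_0$, using
$p(s)\to0$ and the exponential moments of Lemma~\ref{erg}. The Gaussian
law of $a_0$ in the slow limit gives
\[
 \limsup_{s,\delta\to0}\frac1{p(s)}\sum_{n\ge1}\Pr(t_n\le s)
 \le\av{e^{a_0/2\nu}}_{\delta=0}=e^{-\kappa/8\nu}<1 .
\]
By Eqs.~(\ref{palm}) and (\ref{var}), $\Var N_\theta<\Var N_\theta^0$
for all small $\theta$ and $\delta$. This contradiction completes the
proof. \hfill$\square$

\medskip
In the original units, for a window of duration $T=\theta T_0$,
\begin{equation}\label{phys}
 \sigma^2=\frac{2D\tau_{\rm a}}{L\alpha}+\frac{2DT}{(L+\alpha)^2}.
\end{equation}
Expanding the second term to first order in $\alpha$ reproduces the
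rate-independent variance in Eq.~(35) of Ref.~\cite{U11}. That term
dominates the first only when $T\gg\tau_{\rm a}(L+\alpha)^2/(L\alpha)$.
Near the slow limit this time is much longer than $\tau_{\rm a}$. For
windows that contain many spikes but are shorter than this, the variance
stays on a plateau. Its height is $2D\tau_{\rm a}/(L\alpha)+1/6$, up to
the periodic term in Eq.~(\ref{sigma}).

\section{Discussion and concluding remarks}

We have obtained the stationary spike statistics of the perfect IF
neuron in the limit of slow adaptation, for any noise intensity and any
current increment. The solution rests on two facts. When the current
recovers linearly, the path-dependent part of the Girsanov weight does
not involve the hidden state. A Gaussian weight then makes the remaining
part symmetric under the reflection (\ref{refl}). This symmetry solves
the integral equation. Through Eq.~(\ref{unbiased}), it also orders the
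spike counts in all windows.

The geometric law appears both at weak adaptation \cite{U11,U16} and at
weak noise \cite{SL13}, so it might be taken for a general property of
neurons with one adaptation variable. Theorems~\ref{th2} and \ref{th4}
show that it is not. A nongeometric pattern of SCCs is therefore not,
by itself, evidence of a second slow process. The slow limit has
$\sum_k\rho_k=-1/2$, and sums close to this value have been reported
for electroreceptors of weakly electric fish (see the discussion in
\cite{SL13}). Within the model, Eq.~(\ref{sums}) recovers both
parameters from second-order ISI statistics without a weak-noise
assumption. For example,
$\kappa=2\sum_kk\rho_k/\sum_kk^2\rho_k$.

The closed forms and the convex ordering are proved only for
$\delta=\gamma=0$. Our results for finite time constants require
$\delta$ to be small at fixed $\kappa$ and $\nu$, and we have not made
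$\delta_0$ explicit. Leak is covered only when it is weak, in
Theorem~\ref{th4}(a). The count comparisons concern variability at a
given rate. Adaptation also lowers the gain, so they do not by
themselves imply better discrimination of static inputs. We do not know
whether the convex ordering holds for every $\delta$. By the proof of
Lemma~\ref{stop}, it would suffice to show that $\int_0^{t_n}a\,dt$ has
nonnegative covariance with every bounded increasing function of $t_n$.

\end{document}
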